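# WHO SETS THE TEAM OBJECTIVE? EXPONENTIAL DELAY AND MINORITY CONTROL UNDER DISTANCE-SCREENED CONSENSUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Resilient critic aggregation is meant to give honest agents an estimate of their average utility. Topology-preserving sender-screened clipping (TPSC) leaves each sender's weight in place in every round, and it reaches consensus whichever senders are flagged. We ask whether senders also keep their weight in the value finally agreed on. On ring lattices, with the screen that flags the farthest sender, they do not, even when nobody attacks. Agreement among $n$ agents with slowly varying utilities can take $e^{\Theta(n)}$ rounds, and the final weights concentrate geometrically on the most extreme agents. The screen is responsible for both effects. Unscreened clipping, and a family of balanced retention rules containing it, agree in $\Theta(n^2)$ rounds under arbitrary Byzantine messages, where earlier bounds were exponential. Under attack, these rules also leave every long arc of agents a constant fraction of its share. In a two-state problem, the screened actor–critic without an attacker converges almost surely to the policy that all but $O(1)$ agents rank last. The unscreened learner converges to the team optimum under every attack.

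## 1 INTRODUCTION

### 1.1 Motivation

In decentralized preference-based control, each agent learns a private utility, and critic communication determines whose preferences reach the policy. Anonymous (2027) proposes the actor–critic method PARC and its aggregation rule TPSC for this setting. TPSC clips received values to a local interval and substitutes the receiver's own value for a flagged outlier. Its consensus guarantee needs no assumption on the screen's accuracy, and its tracking guarantee is stated in terms of an aggregation bias. The main experiments flag the farthest sender on a ten-agent ring lattice.

Equal weights in each round need not give equal influence on the outcome. Where utilities are convex along the ring, the farthest sender lies uphill, so suppressing it pulls the receiver toward the minimum. Where they are concave, the pull is toward the maximum. If these flags persist, a filter designed to reject outliers favors the most extreme agents. We (1) prove that the flags persist, (2) identify rules that avoid the effect even under attack, and (3) follow the difference through to the learned policy.

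### 1.2 Related Work

Trimming rules such as W-MSR reach consensus on robust graphs (Vaidya et al., 2012; LeBlanc et al., 2013). In optimization, they approach the convex hull of the honest minimizers (Sundaram & Gharesifard, 2019). The rate bounds multiply weights along paths and are exponential in $n$, as is the bound for TPSC (Anonymous, 2027, Lemma 2). Polynomial rates for robust gossip require the Byzantine weight to be small relative to a spectral gap (He et al., 2022; Gaucher et al., 2025), which fails on long rings with one attacker. Lee & Panagou (2026) recover attack-free limits by two-hop relaying, under the weaker model of corrupted edges.

The closest negative results are those of Wu et al. (2023). They show that medians and Krum can stall without attackers, and that mixing matrices which are not doubly stochastic change the objective. Externally chosen time-varying weights can also make averaging exponentially slow (Olshevsky & Tsitsiklis, 2009). In our setting the graph is fixed and robust, the weights are symmetric, and consensus is guaranteed. The rule creates the imbalance itself.

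Several ideas come from other fields. Averaging over similar neighbors preserves image edges (Davis & Rosenfeld, 1978). The screen's action resembles a shock filter (Osher & Rudin, 1990), and its slow decay resembles metastability of fronts (Carr & Pego, 1989). Our upper bounds use two-point couplings, as in stochastic games (Luiro & Parviainen, 2018), and threshold decomposition (Fitch et al., 1984). Amir et al. (2025) prove polynomial rates for other nonlinear averaging rules, without adversaries.

### 1.3 Our Contributions

**Setting.** We keep the topology, weights and distance screen of the main experiments of Anonymous (2027), and let the number of agents grow.

**Aggregation.** We compare that screen with balanced retention, which shrinks the extreme values on both sides of the receiver.

**Guarantees.** We establish:

1. Exponential agreement time under distance screening, and every final weight up to constant factors (Theorem 1). The exponential form of the known upper bound is therefore unavoidable.
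2. Tight quadratic agreement time and a lower bound on honest influence for balanced retention, under arbitrary attacks (Theorem 2).
3. A control problem in which the screen alone does more harm than any attacker can do to the unscreened learner (Theorem 3).

## 2 PROBLEM FORMULATION

### 2.1 Network and Critic Recursion

Agents occupy $\mathbb Z_n$, and agent $i$ hears $i\pm1,\dots,i\pm k$. Its *window* is $\{i-k,\dots,i+k\}$. Each peer has weight $a>0$, and the self weight is $b=1-2ka$. At most $H$ agents are Byzantine and may send arbitrary receiver-specific messages.

For a vector $x$ of honest values, $\bar x$ is its mean and $\operatorname{sp}(x)=\max x-\min x$. Its total variation $\operatorname{TV}(x)$ sums the absolute differences between cyclically consecutive honest agents.

Agent $i$ holds a scalar utility estimate $\eta_{i,t}$. With aggregation rule $\mathcal A$, honest critics follow

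$$z_t=(1-\alpha_t)x_t+\alpha_t\eta_t,\qquad x_{t+1}=\mathcal A(z_t),\qquad \alpha_0=1. \tag{1}$$

This is also decentralized gradient descent on the losses $(x-\eta_{i,t})^2/2$.

### 2.2 A Two-State Control Problem

The state is $s\in\{-1,1\}$. Agent $i$ draws an action $u_i\sim\mathrm{Bernoulli}(\theta_i)$ with $\theta_i\in[1/4,3/4]$. A Byzantine agent keeps its $\theta_i$ fixed. The next state is $1$ with probability $\frac14+\frac1{2n}\sum_i u_i$. Agent $i$ has utility $\eta_i^\star s$, and the discount is $1/2$. Its objective is therefore a constant plus $\eta_i^\star n^{-1}\sum_j\theta_j$. The team objective is the honest average.

We run PARC with all features equal to $s$, TD(0), identity probes, zero initial critics and the learning policy always active. The preference learner projects $\eta_{i,t}$ onto an interval $\mathcal K_i\ni\eta_i^\star$. With $\beta_t=\frac12(t+1)^{-0.65}$ and $g_t=1-s_ts_{t+1}/2$, the value and reward proposals are

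$$\tilde v_{i}=(1-\beta_tg_t)v_{i,t}+\beta_t\eta_{i,t},\qquad \tilde\omega_{i}=(1-\beta_t)\omega_{i,t}+\beta_t\eta_{i,t}. \tag{2}$$

Aggregating the pairs $(\tilde v_i,\tilde\omega_i)$ gives the next critics. The actor update is

$$\theta_{i,t+1}=\Pi_{[1/4,3/4]}\Big[\theta_{i,t}+\frac{h_{i,t}}{t+1}\Big],\qquad h_{i,t}=\Big[s_t\omega_{i,t}+\Big(\frac{s_{t+1}}2-s_t\Big)v_{i,t}\Big]\frac{u_{i,t}-\theta_{i,t}}{\theta_{i,t}(1-\theta_{i,t})}. \tag{3}$$

PARC also truncates $h_{i,t}$ at a level tending to infinity. Here $h_{i,t}$ is bounded, so truncation affects only finitely many steps.

## 3 SCREENED AND BALANCED AGGREGATION

In each coordinate, receiver $i$ *excludes* the $H$ largest values strictly above its own value $z_i$, or all of them if there are fewer. It does the same below $z_i$. The remaining values, including $z_i$, span an interval $I_i$. Any value outside the honest range of the window is excluded, so $I_i$ lies within that range. Every rule below averages processed values with the original weights.

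### 3.1 Distance Screening

Take $H=1$ and flag the sender whose message is farthest from the receiver's own in Euclidean norm.

**Screen** is TPSC with this flag and retention $\kappa\in(0,1]$. Unflagged values are projected onto $I_i$. A flagged value $y$ becomes $z_i$ if $y\notin I_i$, and $z_i+\kappa(y-z_i)$ otherwise.

**Drop** replaces the flagged value by $z_i$ and leaves the others unchanged. This is geometric trimming with one removal (Gaucher et al., 2025). It is also the Remove-then-Clip baseline (Yang & Ghaderi, 2024) as implemented by Anonymous (2027, Appendix G.2), whose clipping radius is at least every retained distance.

### 3.2 Balanced Retention

For $\kappa\in[0,1]$, the coordinatewise rule $B_\kappa$ replaces each excluded value $y$ by $z_i+\kappa(\Pi_{I_i}(y)-z_i)$. Other values are unchanged. The endpoint $B_1$ is unscreened TPSC, called IntervalOnly by Anonymous (2027). The endpoint $B_0$ is W-MSR with the trimmed weight moved to self. Small $\kappa$ thus suppresses out-of-range messages without choosing between the two sides.

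## 4 INFLUENCE AND AGREEMENT GUARANTEES

### 4.1 Assumptions

Positive constants $c,C,n_0,q_0$ depend only on $(k,H,a)$. The values of $c$ and $C$ may change between occurrences.

**Assumption 1 (Ring).** We have $H\ge1$, $k\ge2H+1$, $b\ge a$ and $n\ge n_0$.

The ring is then $(2H+1)$-robust (Lemma 9). The choices $k=3$, $H=1$ and $a\in\{1/7,5/42\}$ of Anonymous (2027) are admitted.

**Assumption 2 (Schedule).** The steps in (1) form one of two kinds of schedule. In the *consensus schedule*, $\alpha_t=0$ for $t\ge1$. In a *learning schedule*, $\alpha_t\in(0,1]$, $\alpha_t\to0$, $\sum_t\alpha_t=\infty$ and $\alpha_{t+1}/\alpha_t\to1$.

For $n=2(p+q)$, put $D=\{-p+1,\dots,q\}$. A vector is *mirrored* if $x_{-p+j}=x_{-p+1-j}$ and $x_{q+j}=x_{q+1-j}$ for all $j$. It is then determined by its values on $D$. A mirrored vector is *peaked* if its increments $d_j=x_{j+1}-x_j$ satisfy

$$0=d_{-p}<d_{-p+1}<\dots<d_0>d_1>\dots>d_q=0.$$

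**Assumption 3 (Sigmoid utilities).** We have $p\ge q\ge q_0$. The profile $\eta$ is peaked, and its increments satisfy $d_j=d_{-j}$ for $|j|<q_0$.

For example, take $\eta_i=f(i-\frac12)$ on $D$, with $f$ odd, increasing and strictly concave on $[0,\infty)$. One period of a sine wave qualifies, with $p=q=n/4$.

### 4.2 Main Results

Put $m=k-1$ for Screen and $m=k$ for Drop. Let $\Lambda$ be the unique root greater than one of

$$\sum_{|l|<k}\Lambda^l+\Lambda^{-m}=2k. \tag{4}$$

It exists because the left side is strictly convex in $\log\Lambda$, equals $2k$ with negative slope at $\Lambda=1$, and tends to infinity. For Screen with $k=3$, $\Lambda\approx1.343$.

**Theorem 1 (Delay and concentration under screening).** *Under Assumptions 1–3, let $H=1$ and let every agent be honest. Run Screen, at any retention, or Drop, with $\eta_t=\eta$.*

*(a) For all $t\ge1$,*
$$\operatorname{sp}(x_t)\ge\big(1-C/q-Ct\Lambda^{-q}\big)\operatorname{sp}(\eta).$$

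*(b) All critics converge to $x_\infty=\sum_{j\in D}\pi_j\eta_j$, where $\pi$ is a probability vector with*
$$c\Lambda^{|j|-p}\le\pi_j\le C\Lambda^{|j|-p}. \tag{5}$$
*In particular, $x_\infty-\min\eta\le C(1/p+\Lambda^{q-p})\operatorname{sp}(\eta)$.*

*(c) For each such $\eta$ and each learning schedule, there is $\delta_0>0$ with the following property. Arbitrary estimates with $\sup_t\|\eta_t-\eta\|_\infty\le\delta\le\delta_0$ leave every receiver's strictly farthest sender unchanged and move every iterate by at most $\delta$.*

For a sine wave, halving the disagreement takes at least $c\Lambda^{n/4}$ rounds. Conversely, Anonymous (2027, Lemma 2) shows that TPSC contracts the spread by $1-(\kappa a/2)^{n-1}$ every $n-1$ rounds. At fixed retention, the worst-case halving time is thus $e^{\Theta(n)}$.

When $p-q$ exceeds a constant, (5) gives 99% of the weight to boundedly many agents with the lowest utilities. Part (c) shows that exact symmetry and exact utility estimates are not needed.

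**Theorem 2 (Agreement and influence under balanced retention).** *Under Assumptions 1–2, run $B_\kappa$ with any $\kappa\in[0,1]$ and any profile $\eta$.*

*(a) Under the consensus schedule with $\eta_0=\eta$, and under every attack,*
$$\operatorname{sp}(x_t)\le2e^{-ct/n^2}\operatorname{sp}(\eta).$$
*The order $n^2$ cannot be improved, even without attackers.*

*(b) Under a learning schedule with $\sup_t\|\eta_t-\eta\|_\infty\le\delta$, and under every attack, each honest agent satisfies*
$$\liminf_{t\to\infty}x_{i,t}\ge\min\eta+c(\bar\eta-\min\eta)-C\operatorname{TV}(\eta)/n-\delta. \tag{6}$$
*The symmetric upper bound also holds.*

*(c) If $H=1$, every agent is honest and $\eta_t=\eta$, then $|\bar x_t-\bar\eta|\le8k\operatorname{TV}(\eta)/n$ for all $t\ge1$.*

Suppose an arc of $\ell$ agents has utility one and the others have utility zero. By (6), no attack can push the long-run critics below $c(\ell-C)/n$. On the profiles of Theorem 1, $\operatorname{TV}(\eta)=2\operatorname{sp}(\eta)$, so the attack-free relative bias of $B_\kappa$ is $O(1/n)$.

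**Theorem 3 (Policy reversal).** *Under Assumption 1, let $H=1$ and let $n$ be a multiple of six. There are intervals $\mathcal K_i$ of positive length such that, in the problem of Section 2.2, the following hold for every $\eta^\star\in\prod_i\mathcal K_i$.*

*(a) The policy $\theta\equiv1/4$ uniquely minimizes, and $\theta\equiv3/4$ uniquely maximizes, both the team objective and the objectives of all but $C$ agents.*

*(b) With Screen or Drop and no attacker, $\theta_{i,t}\to1/4$ almost surely for every $i$.*

*(c) With any $B_\kappa$ and any attack by at most one agent, $\theta_{i,t}\to3/4$ almost surely for every honest $i$.*

This is consistent with the guarantees of Anonymous (2027). It shows that their aggregation-bias term can be as large as the utility spread, up to a constant, without any Byzantine message.

## 5 CONCLUSION

Keeping each sender's weight in every round does not preserve its influence on the outcome. On rings, flagging the farthest sender can delay agreement exponentially and hand the policy to a bounded number of agents. Treating the two extremes alike gives quadratic agreement time and limits the loss of honest influence under attack.

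The results are asymptotic in $n$, and the constants are not optimized, so they make no prediction about ten-agent experiments. The radius $\delta_0$ may be exponentially small in $n$. We do not treat screens based on median absolute deviation, screens that flag several senders by distance, or other graphs.

## GUIDE TO THE APPENDICES

| Result | Proof | Supporting estimates |
|---|---|---|
| Theorem 1: screening | A.1 | Persistent flags and stationary weights (B.1) |
| Theorem 2: balanced retention | A.2 | Walks and barriers (B.2); total variation (B.3) |
| Theorem 3: policy reversal | A.3 | Theorems 1 and 2 |

## A PROOFS OF THE THREE MAIN RESULTS

### A.1 Delay and concentration

*Proof of Theorem 1.* The *designated sender* of $i\in D$ is $i+k$ if $i\le0$, and $i-k$ if $i\ge1$. Extend this choice to the ring by reflection.

Appendix B.1 constructs an irreducible aperiodic stochastic matrix $P$ on $D$, with steps of length at most $k$. Lemmas 1 and 3 apply to every convex combination of the vectors $P^s\eta$. Its values are ordered as in $\eta$, its designated senders are strictly farthest, and the rule acts on it as $P$. By induction,

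$$x_t=\sum_{s<t}w_{t,s}P^{t-s}\eta,\qquad w_{t,s}=\alpha_s\prod_{s<r<t}(1-\alpha_r),\qquad\sum_{s<t}w_{t,s}=1. \tag{7}$$

**Limit.** For fixed $r$, the total weight of the terms with $t-s\le r$ tends to zero. Hence $x_t\to(\pi\cdot\eta)\mathbf 1$, where $\pi$ is the stationary law of $P$. Lemma 4 gives (5). Monotonicity of the increments gives

$$\eta_j-\min\eta\le\frac{j+p-1}{p}\operatorname{sp}(\eta)\quad(j\le0),\qquad \max\eta-\eta_j\le\frac{q-j}{q}\operatorname{sp}(\eta)\quad(j\ge1). \tag{8}$$

Sum the first inequality against $\pi$ and use $\sum_{j\ge1}\pi_j\le C\Lambda^{q-p}$. This proves (b).

**Delay.** Stationarity gives $P^s(q,j)\le\pi_j/\pi_q\le C\Lambda^{j-q}$ for $j\ge1$. A chain started at $q$ must visit $\{1,\dots,k\}$ before it reaches a nonpositive site. It does so before time $s$ with probability at most $Cs\Lambda^{-q}$. With (8),

$$\max\eta-(P^s\eta)_q\le C(1/q+s\Lambda^{-q})\operatorname{sp}(\eta).$$

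The same argument applies at $-p+1$, with $p\ge q$ in place of $q$. Averaging in (7) proves (a).

**Perturbations.** Let $U$ be the set of $z\in\mathbb R^n$ such that $z_j<z_{j'}$ whenever $\eta_j<\eta_{j'}$, and every designated sender is strictly farthest. It is defined by finitely many inequalities $\ell(z)>0$, with each $\ell$ linear and zero on constants. The unperturbed proposals satisfy $\ell(z_t)\ge\alpha_t\ell(\eta)$. So there is $\sigma=\sigma(\eta)>0$ such that $z_t+e\in U$ whenever $\operatorname{sp}(e)<\sigma\alpha_t$.

On the convex set $U$, the rule is continuous and piecewise linear, with stochastic matrices. Apart from the designated value, only the opposite extreme of a window can be altered. That extreme lies at the other end of the window or at one of the four sites $-p,-p+1,q,q+1$. Each matrix therefore has an entry of at least $a$ for:

- every self-loop;
- every unit step to a site other than these four;
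- the step from $-p-1$ to $-p+2$, which exists because $k\ge3$.

These steps lead from any site to $0$ in exactly $n$ moves. Integrating along a segment gives $\mathcal A(z')-\mathcal A(z)=W(z'-z)$ for $z,z'\in U$, where $W$ is stochastic and has the same entry bounds. A product of $n$ such matrices has a column bounded below by $a^n$, so it contracts spreads by $1-a^n$.

Let $e_t$ be the perturbation of the proposal. As long as earlier perturbed proposals lie in $U$,

$$e_t=(1-\alpha_t)W_{t-1}e_{t-1}+\alpha_t(\eta_t-\eta).$$

Thus $\|e_t\|_\infty\le\delta$ and $\operatorname{sp}(e_t)\le2\delta K\alpha_t$, where

$$K=\sup_t\sum_{s\le t}(1-a^n)^{\lfloor(t-s)/n\rfloor}\frac{\alpha_s}{\alpha_t}. \tag{9}$$

This is finite because $\alpha_{t+1}/\alpha_t\to1$. Taking $\delta_0=\sigma/(3K)$ closes the induction and proves (c). □

### A.2 Agreement and influence

*Proof of Theorem 2.* Fix a realized run, including all Byzantine messages, and lift the ring periodically to $\mathbb Z$. Let $Z$ be the set of sites within distance $2k$ of a Byzantine site. We use the admissible steps of Lemma 5 and the barriers $f_\pm$ of Lemma 7.

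**(a)** Put $x_0=\eta$. The spread never increases. Take $t_1$ from Lemma 6 and let $T=T_0+t_1$, with $T_0$ chosen below.

Start a walk $X$ at a maximizer of $x_T$ and a walk $Y$ at a minimizer, with $0\le Y_0-X_0<n$. Run them backward in time with independent steps. The walk $X$ uses the upper steps of Lemma 5, and $Y$ uses the lower steps. Then $x_{T-s}(X_s)-x_{T-s}(Y_s)$ is a submartingale. Let $\tau$ be the first time that $Y_s-X_s\notin(k,n-k)$. Each step changes this difference by at most $2k$, so at time $\tau$ the walks are within ring distance $k$.

Apply Lemma 7 with $\gamma$ uniform outside $Z$, and put $V_s=f_+(X_s)+f_-(Y_s)$. Up to time $\tau$ we have $|V_s|\le4n$. Conditionally on the past, the increments satisfy

$$|\Delta V|\le C,\qquad \mathbb E\Delta V\ge-C/n,\qquad \mathbb E(\Delta V)^2\ge c.$$

The last bound holds because $X$ moves in each direction with probability at least $a$, independently of the step of $Y$.

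Use $e^y\ge1+y+y^2/4$ for $|y|\le1$. For a large constant $\zeta$ and $n\ge n_0$, the process $e^{\zeta V_s/n}$ has conditional drift at least $c/n^2$ before $\tau$. It is bounded by $e^{4\zeta}$, so $\mathbb E(\tau\wedge T_0)\le Cn^2$. Choosing $T_0=\lceil2Cn^2\rceil$ gives $\Pr(\tau\le T_0)\ge1/2$. Optional stopping and Lemma 6 yield

$$\operatorname{sp}(x_T)\le(1-a^{t_1}/4)\operatorname{sp}(x_0).$$

Iteration proves the upper bound.

For the lower bound, take no attackers and $\eta_i=\sin(2\pi i/n)$. A symmetric step changes the expectation of $\eta$ by at most $C/n^2$. Lemma 5 and induction give $\|x_t-\eta\|_\infty\le Ct/n^2$.

**(b)** By translation, assume $\min\eta=0$. Put $r_j=\min_{|i-j|<k}\eta_i$ for $j\notin Z$, and $r_j=0$ on $Z$. Let $G=\sum_{j\in\mathbb Z_n} r_j$. Since $Z$ has at most $(4k+1)H$ sites per period and $\operatorname{sp}(\eta)\le\operatorname{TV}(\eta)$,

$$G\ge n\bar\eta/2-C\operatorname{TV}(\eta). \tag{10}$$

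If $G>0$, apply Lemma 7 with $\gamma=r/G$. A suitable positive multiple $F$ of $f_++f_-$ is periodic and satisfies

$$\mathbb EF(i+\xi)-F(i)\ge cG/n-\eta_i$$

for every honest $i$ and every admissible step $\xi$. If $G=0$, take $F=0$.

Put $y_t=\min_i\,(z_{i,t}-\alpha_tF(i))$, with the minimum over honest sites. Lemma 5 gives

$$z_{i,t+1}\ge(1-\alpha_{t+1})\big(y_t+\alpha_t\mathbb EF(i+\xi)\big)+\alpha_{t+1}(\eta_i-\delta).$$

The function $F$ is bounded, and $(1-\alpha_{t+1})\alpha_t/\alpha_{t+1}\to1$. Therefore

$$y_{t+1}\ge(1-\alpha_{t+1})y_t+\alpha_{t+1}\big(cG/n-\delta-o(1)\big).$$

Since $\sum_t\alpha_t=\infty$, we obtain $\liminf_t y_t\ge cG/n-\delta$. Also $x_{i,t+1}\ge\min z_t=y_t+o(1)$, so (10) gives (6). Negating all values gives the upper bound.

**(c)** The two functions $x\mapsto\pm\bar x+8k\operatorname{TV}(x)/n$ are convex. By Lemma 8, neither increases under $B_\kappa$. Induction in (1) bounds their values at $x_t$ by their values at $\eta$, which gives the claim. □

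### A.3 Policy reversal

*Proof of Theorem 3.* Take $q=n/6$ and $p=n/3$. Let $\eta$ be mirrored, with increments $d_j=(2-|j|/n)/n$ for $-p<j<q$. It satisfies Assumption 3, with $\operatorname{sp}(\eta)\le1$ and $\operatorname{TV}(\eta)\le2$.

Theorem 1(b) gives $x_\infty-\min\eta\le C_1/n$ for both screened rules, with $C_1$ a constant. Translate $\eta$ so that $\min\eta=-(C_1+2)/n$. Then $x_\infty\le-2/n$. Set $\mathcal K_i=[\eta_i-\delta,\eta_i+\delta]$, with $0<\delta\le1/n$ chosen below.

All these increments are at least $1/n$. Hence at most $2(C_1+4)$ agents can have $\eta_i^\star\le0$. For large $n$, the honest means of $\eta$ and $\eta^\star$ exceed $1/5$, with or without an attacker. This proves (a).

**Reduction to (1).** Define $w_0=0$ and $w_{t+1}=(1-\beta_tg_t)w_t+\beta_t$. Since $g_t\in\{1/2,3/2\}$, we have $w_t\in[1/2,2]$ for $t\ge1$, and $w_{t+1}/w_t\to1$. Given the flags, each rule is positively homogeneous in each coordinate. So $v_t/w_t$ follows (1) with the learning schedule $\alpha_t=\beta_t/w_{t+1}$. The same holds for $\omega_t$, with $g_t$ replaced by one.

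Because $\alpha_s/\alpha_t\le4\beta_s/\beta_t$, the constant (9) is bounded uniformly over state paths. Choose $\delta$ below the resulting radius $\delta_0$ for both coordinates and both screened rules. By Theorem 1(c) and induction on $t$, each designated sender is strictly farthest in both coordinates. It is therefore the sender flagged by the Euclidean screen.

Under Screen or Drop it follows that $\limsup_t v_{i,t}/w_t\le-1/n$. Under $B_\kappa$, (6) gives $\liminf_t v_{i,t}/w_t\ge c/5-C/n>0$.

**Actors.** Honest critics are bounded, so $h_{i,t}$ is bounded. The score in (3) has conditional mean zero, and its product with $s_{t+1}$ has conditional mean $1/n$. Thus the conditional mean of $h_{i,t}$ is $v_{i,t}/(2n)$. The martingale series $\sum_t(h_{i,t}-v_{i,t}/(2n))/(t+1)$ converges almost surely.

Write $S_{r,t}=\sum_{j=r}^{t-1}h_{i,j}/(j+1)$. For $t>s$, with $s$ beyond the truncated steps, the projection in (3) gives

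$$\theta_{i,t}-\tfrac14\le\max\Big\{\tfrac12+S_{s,t},\ \max_{s<r\le t}S_{r,t}\Big\}.$$

In the screened case, the conditional means are eventually below a negative constant. The first term therefore tends to $-\infty$. For large $s$, the second is at most the oscillation of the martingale series after time $s$, which vanishes as $s\to\infty$. This proves (b). Reversing signs proves (c). □

## B SUPPORTING DERIVATIONS

### B.1 Persistent flags and stationary weights

Put $\iota=k-m\in\{0,1\}$ and $y^+=\max(y,0)$. For mirrored $x$, define

$$(Px)_i=\begin{cases}bx_i+a\sum_{l=-k}^{k-1}x_{i+l}+\iota a\,d_{i-k}\mathbf 1\{i-k>-p\},&-p<i\le0,\\[2pt] bx_i+a\sum_{l=1-k}^{k}x_{i+l}-\iota a\,d_{i+k-1}\mathbf 1\{i+k\le q\},&1\le i\le q.\end{cases} \tag{11}$$

Folding indices into $D$ makes $P$ a stochastic matrix. Its diagonal and nearest-neighbor entries are at least $a$. The map $x_i\mapsto-x_{1-i}$ exchanges the two cases, together with $p$ and $q$. It therefore suffices to treat the left side below.

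For peaked $x$, put

$$M=d_0-\max(d_{-1},d_1),\qquad A=\max_{1\le j\le k}|d_j-d_{-j}|.$$

Call $x$ *good* if it is peaked, $d_{k-1}\ge d_{-k}$, $d_{1-k}\ge d_k$ and $M>kA$. Good vectors form a convex set, because $M$ is concave and $A$ is convex.

**Lemma 1 (One screened round).** *Let $p,q\ge10k$ and let $x$ be good. Then every designated sender is strictly farthest, and the output is $x'=Px$. Moreover, $x'$ is peaked and*

$$M'\ge ad_0,\qquad d_0'\le2d_0,\qquad d'_{\pm(k-1)}-d'_{\pm k}\ge aM. \tag{12}$$

*Proof.* Fix $-p<i\le0$. The unique maximum of the window is $x_{i+k}$. Its distance from $x_i$ exceeds that of the minimum by

$$\sum_{l=0}^{k-1}\big(d_{i+l}-d^+_{i-l-1}\big).$$

If $i+k-1\le0$, every term is positive. Otherwise, every term is at least $-A$, since $d_{-|i+l|}\ge d_{i-l-1}$, and the term with $i+l=0$ is at least $M$. In both cases the sum is positive. So $i+k$ is flagged, lies outside $I_i$, and is replaced by self.

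Screen also clips the minimum. If $i-k>-p$, this raises $x_{i-k}$ to $x_{i-k+1}$. Otherwise the minimum occurs twice and nothing changes. This gives (11).

Taking differences gives, for $-p<j<0$,

$$d_j'=bd_j+a\sum_{|l|<k}d_{j+l}+ar_j,\qquad d_0'=bd_0+a\sum_{|l|<k}d_l+a\sum_{|l|\le m}d_l. \tag{13}$$

Here $r_j=d_{j-k}$ for Drop, and $r_j=\min(d_{j-k},0)+d^+_{j-k+1}$ for Screen. The sequence $d$ is odd about $-p$ and increasing on $[-2p,0]$. Hence $r_j$ is nondecreasing, and $r_{-1}\le d_{-1}$.

Cancellation about $-p$ gives $d'_{-p+1}=bd_{-p+1}+ad_{-p+k}>0$. For $-p+2\le j\le-1$,

$$d'_j-d'_{j-1}\ge b(d_j-d_{j-1})+a(d_{j+k-1}-d_{j-k})>0.$$

The last bracket is nonnegative by monotonicity when $j+k-1\le0$. Otherwise $d_{j+k-1}\ge d_{k-1}\ge d_{-k}\ge d_{j-k}$. At $j=1-k$ the bracket is at least $M$.

Finally, (13) gives $d'_0-d'_{-1}\ge a(d_{k-1}-d_{-k})+ad_0\ge ad_0$, and $d'_0\le(b+4ka)d_0\le2d_0$. □

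On $|j|\le\min(p,q)-k$, the increments evolve by $d'=Qd$. The operator $Q$ acts on sequences indexed by $\mathbb Z$. Its row $0$ is given by (13), and

$$(Qd)_j=bd_j+a\sum_{|l|<k}d_{j+l}+a\,d_{j+m\operatorname{sgn}j}\qquad(j\ne0).$$

It is nonnegative, has range at most $k$, preserves sums and commutes with reflection. Its rows other than row $0$ sum to one.

**Lemma 2 (Local symmetrization).** *For each $\epsilon>0$ there are integers $R$ and $t_0\ge2$, depending only on $(k,a,\epsilon)$, with the following property. If $d\ge0$ is nondecreasing on $j\le0$ and nonincreasing on $j\ge0$, then $d^*=Q^{t_0}d$ satisfies*

$$\sup_j|d_j^*-d_{-j}^*|\le\epsilon\max_{|j|\le R}d_j^*.$$

*Proof.* Fix $\mu\in(1,\Lambda)$. By (4), $\rho=b+a\sum_{|l|<k}\mu^l+a\mu^{-m}<1$. Since $\mu^{-|y|}\le\mu^{\pm y}$, the sequence $\psi_j=\mu^{-|j|}$ satisfies

$$(Q\psi)_j\le\rho\psi_j\qquad(j\ne0). \tag{14}$$

Choose $R$ with $\sum_{|j|>R}\psi_j\le1/2$. Then choose an integer $L\ge4(2R+1)/\epsilon$, and $t_0\ge2$ with $\rho^{t_0}\mu^L\le1/L$. Put $\Sigma=\sum_{|j|\le L}d_j$.

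A unit mass started in $[-L,L]$ is bounded after $t$ steps by $\max(1,\rho^t\mu^L)\psi$. This follows by induction, using (14) away from $0$ and conservation of mass at $0$. At time $t_0$, at least half of the mass therefore lies in $[-R,R]$. Consequently

$$\max_{|j|\le R}d_j^*\ge\frac{\Sigma}{2(2R+1)}.$$

Monotonicity gives $d_0\le\Sigma$, and $d_j\le\Sigma/L$ for $|j|\ge L$. The odd sequence $e_j=d_j-d_{-j}$ thus satisfies $|e|\le\Sigma/L+\Sigma\mu^L\psi$. Its iterates vanish at $0$, so (14) gives

$$|Q^{t_0}e|\le\Sigma/L+\Sigma\rho^{t_0}\mu^L\psi\le2\Sigma/L.$$

The choice of $L$ completes the proof. □

Fix $\epsilon=a^2/4$ and $q_0=kt_0+R+10k$, taking the larger value over the two rules.

**Lemma 3 (The flags never change).** *Under Assumption 3, $P^t\eta$ is good for every $t\ge0$.*

*Proof.* Write $d(t)$, $M(t)$ and $A(t)$ for the quantities attached to $P^t\eta$. Suppose all earlier iterates are good. Then $P^t\eta$ is peaked, by Lemma 1 or, for $t=0$, by assumption.

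If $t\le t_0$, the finite range and reflection symmetry of $Q$ give $A(t)=0$. Hence $P^t\eta$ is good.

If $t>t_0$, apply Lemma 2 to $d(t-t_0)$, extended by zero outside $[-p,q]$. Its image under $Q^{t_0}$ agrees with $d(t)$ on $|j|\le q-kt_0$. Therefore $A(t)\le a^2d_0(t)/4$. By (12),

$$M(t)\ge\tfrac a2d_0(t)>kA(t),\qquad d_{k-1}(t)-d_{-k}(t)\ge a^2d_0(t-2)-A(t)\ge0.$$

The remaining inequality, $d_{1-k}(t)\ge d_k(t)$, follows in the same way. □

**Lemma 4 (Stationary weights).** *The stationary law of $P$ satisfies (5).*

*Proof.* Neighboring weights are comparable, because $\pi_{i\pm1}\ge a\pi_i$. Put $v=-k$, take $-p+2k\le u\le-3k$, and define

$$f(i)=\Lambda^{\min(\max(i,u),v)}.$$

By (4), the function $\Lambda^i$ is harmonic for $P$ at the sites $-p+k<i\le0$. Hence $Pf-f$ vanishes except where $|i-u|<k$ or $|i-v|<k$.

Near $u$, Jensen's inequality gives $0\le Pf-f\le C\Lambda^u$, and the value at $u$ is at least $a(\Lambda-1)\Lambda^u$. Near $v$, it gives $0\le f-Pf\le\Lambda^v$, and the value at $v$ is at least $a(1-1/\Lambda)\Lambda^v$.

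Since $\pi\cdot(Pf-f)=0$, the quantities $\pi_u\Lambda^u$ and $\pi_v\Lambda^v$ are comparable. Every nonpositive site is within $3k$ of an allowed $u$. So $\pi_i$ is comparable to $\pi_0\Lambda^{|i|}$ for all $i\le0$, and likewise for $i\ge1$. Normalizing, with $p\ge q$, gives (5). □

### B.2 Walks and barriers under attack

A random integer $\xi$ is an *admissible step* at an honest site $i$ if:

- $|\xi|\le k$ and $i+\xi$ is honest;
- $\Pr(\xi>0)\ge a$ and $\Pr(\xi<0)\ge a$;
- $\xi$ has a symmetric law whenever $i$ has no Byzantine neighbor.

**Lemma 5 (One balanced round).** *Let $x'_i$ be the output of $B_\kappa$ at an honest site, for honest inputs $z$ and arbitrary Byzantine messages. There are admissible lower and upper steps with $\mathbb Ez_{i+\xi^-}\le x'_i\le\mathbb Ez_{i+\xi^+}$.*

*Proof.* By symmetry it suffices to construct $\xi^+$.

Suppose $i$ has a Byzantine neighbor. Each side of $i$ contains at least $k-H\ge H+1$ honest neighbors. So each side contains an honest neighbor $j$ that is not excluded from below, and its processed value is at most $z_j$. Give probability $a$ to one such neighbor on each side. Give the remaining probability to an honest maximizer of the window, whose value bounds all processed values.

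Now suppose all neighbors are honest, and write $o_l=z_{i+l}-z_i$ for $0<|l|\le k$. Then $x_i'=z_i+a\,\Xi(o)$, where

$$\Xi(o)=\int_0^\infty\big[\varphi(\#\{l:o_l>y\})-\varphi(\#\{l:o_l<-y\})\big]dy,\qquad\varphi(s)=(s-H+\kappa H)\mathbf 1\{s>H\}. \tag{15}$$

The function $\Xi$ is nondecreasing, odd and invariant under permutations. Along any line in the direction $\mathbf 1$, its derivative is almost everywhere of the form $\varphi(s)+\varphi(2k-s)\in[2k-2H,2k]$.

Let $l$ maximize $o_l+o_{-l}$, and call the maximum $\sigma$. Then $o_j\le\sigma-o_{-j}$ for all $j$, so $\Xi(o)\le-\Xi(o-\sigma\mathbf 1)$. Hence

$$\Xi(o)\le\tfrac12\big[\Xi(o)-\Xi(o-\sigma\mathbf 1)\big]=\nu\sigma\qquad\text{for some }\nu\in[k-H,k].$$

Take $\xi^+=\pm l$ with probability $a\nu$ each, and $\xi^+=0$ otherwise. □

**Lemma 6 (Local contraction).** *Put $t_1=(H+2)k$, and let $x_{t+1}=B_\kappa(x_t)$ under any attack. For $t\ge t_1$, honest sites within distance $k$ differ by at most $(1-a^{t_1}/2)\operatorname{sp}(x_0)$.*

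*Proof.* Since the spread never increases, it suffices to treat $t=t_1$ with initial honest values in $[0,1]$.

Suppose an honest site has value at least $y\ge0$, or has $H+1$ honest neighbors with value at least $y$. Then its next value is at least $ay$. In the second case, one of those neighbors is not excluded from above, so its processed value is at least $y$.

Consider $H+1$ consecutive blocks of $k$ sites, ending at the left member of the pair. One block is entirely honest. After replacing $x$ by $1-x$ if necessary, $H+1$ of its sites have value at least $1/2$. After one round, the whole block has value at least $a/2$.

Any $k$ consecutive sites include $H+1$ honest ones. Each further round therefore extends the bound one site to the right and loses a factor $a$. At time $t_1$, both members of the pair lie in $[a^{t_1}/2,1]$. □

**Lemma 7 (Barriers).** *Let $Z\subset\mathbb Z_n$ consist of the sites within distance $2k$ of a Byzantine site, and let $\gamma$ be a probability vector on $\mathbb Z_n$ vanishing on $Z$. There are functions $f_\pm:\mathbb Z\to\mathbb R$ with*

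$$f_\pm(0)=0,\qquad f_\pm(i+n)=f_\pm(i)\pm n,\qquad c\le\pm\big(f_\pm(i+1)-f_\pm(i)\big)\le C,$$

*such that every admissible step at every honest site $i$ satisfies*

$$\mathbb Ef_\pm(i+\xi)-f_\pm(i)\ge c/n-C\max_{|j-i|<k}\gamma_j. \tag{16}$$

*Proof.* Put $\Gamma=\log(2k/a)$. Define positive slopes $s_j=f_+(j+1)-f_+(j)$ by

$$\log(s_j/s_{j-1})=1/n+\Gamma\mathbf 1_Z(j)-(1+\Gamma|Z|)\gamma_j.$$

The right side sums to zero over a period, so the slopes are periodic. Any two have ratio at most $e^{1+\Gamma|Z|}\le C$. Normalize their mean to one. The inequality $e^y-1\ge y$ gives $s_j-s_{j-1}\ge c/n-C\gamma_j$.

For a symmetric step, (16) follows from the identity

$$f_+(i+l)+f_+(i-l)-2f_+(i)=\sum_{|r|<l}(l-|r|)(s_{i+r}-s_{i+r-1}).$$

If $i$ has a Byzantine neighbor, its whole window lies in $Z$, where successive slopes grow by a factor of at least $e^\Gamma$. The drift is then at least $as_i-ks_{i-1}\ge as_i/2\ge c$.

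Applying the construction to the reflected ring gives $f_-$. □

### B.3 Total variation controls the mean

**Lemma 8.** *If $H=1$ and all agents are honest, then*

$$\Big|\sum_i(B_\kappa x-x)_i\Big|\le8k\big[\operatorname{TV}(x)-\operatorname{TV}(B_\kappa x)\big].$$

*Proof.* By (15), $B_\kappa x=(\min x)\mathbf 1+\int_{\min x}^{\max x}B_\kappa\mathbf 1_{\{x>y\}}\,dy$. Total variation is convex, and $\operatorname{TV}(x)=\int\operatorname{TV}(\mathbf 1_{\{x>y\}})\,dy$. It therefore suffices to treat nonconstant $x\in\{0,1\}^n$.

Let $S_i$ be the sum over the window of $i$. Let $J_i$ indicate that every neighbor of $i$ differs from $i$. Checking the cases $x_i=0$ and $x_i=1$ in (15) gives

$$(B_\kappa x)_i=b'x_i+a\sum_{r=2}^{2k}w_r\mathbf 1\{S_i\ge r\}+\kappa a(2x_i-1)J_i. \tag{17}$$

Here $b'=b+a-2\kappa a\ge0$, $w_2=w_{2k}=1+\kappa$, and the other $w_r$ equal one. Note that $b'+a\sum_rw_r=1$.

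**Loss of variation.** The number of maximal constant runs is $\operatorname{TV}(x)$. We bound the variation of (17) term by term and charge it to runs:

- every run pays $b'$;
- a site with $J_i=1$, which is a run of length one, pays a further $2\kappa a$;
- each change of $\mathbf 1\{S_i\ge r\}$ from $i-1$ to $i$ costs $aw_r$, paid by the run containing the entering site $i+k$.

While a run enters the window, $S$ is monotone and changes by at most one per site. So a run pays for each level $r$ at most once. Call a run *full* if it pays for all $2k-1$ levels. A full run pays one. Any other run pays at most $1-a$. This includes a site with $J_i=1$, which pays for at most one level. If $N$ runs are not full, then

$$\operatorname{TV}(x)-\operatorname{TV}(B_\kappa x)\ge aN. \tag{18}$$

Call a run *short* if its length is less than $2k$. A short full run has length $2k-1$. When its last site enters, at least $2k$ sites of the window carry its symbol. The preceding run must then have length one, so it is not full. Hence there are at most $2N$ short runs.

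**Change of sum.** Linear averaging with weights $(b,a)$ preserves the sum. At a site with $s$ differing neighbors, $B_\kappa$ deviates from it by $a(1-2x_i)(\varphi(s)-s)$. This has magnitude at most $a$, and it vanishes if the window contains no jump.

A jump between two runs that are not short lies in $2k$ windows, none of which contains another jump. Their deviations cancel in mirror pairs. There are at most $4N$ other jumps, each lying in $2k$ windows. The sum therefore changes by at most $8kaN$, and (18) completes the proof. □

### B.4 Robustness of the ring

**Lemma 9.** *The ring is $k$-robust: of any two disjoint nonempty sets of sites, one contains a site with at least $k$ neighbors outside that set.*

*Proof.* Suppose $S_1$ and $S_2$ violate this. Enlarge $S_1$ by repeatedly adding any site with at least $k+1$ neighbors in it. No site of $S_2$ is ever added, so the final set is proper. The window of each member contains at least $k+2$ members, and the window of each nonmember contains at most $k$. These counts differ by at most one at adjacent sites, a contradiction. □
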